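# Existence and Price of Smooth Evacuation with Detours

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a smooth evacuation, people leave their sources at the full rate and never wait afterwards. Kamiyama, Katoh and Takizawa introduced this model and proposed lengthening arcs by detours when no smooth evacuation exists. We ask when detours suffice and how much evacuation time they cost, for single-sink networks with integral data. First, we characterize the networks that detours can make smooth and recognize them in $O(m\log m)$ time, where $m$ is the number of arcs. Second, we show that every such acyclic network can be evacuated smoothly in $(L+B)B^{o(1)}$ steps, where $L$ is the length of a longest path and $B$ is the population. This is optimal up to the factor $B^{o(1)}$, even when an ordinary evacuation takes two steps. Third, we bound the worst-case slowdown in terms of the total capacity $C$ entering the sink. It is $\Theta(\log C)$ for trees that can be made smooth. For acyclic unit-capacity networks with uniform path-lengths it is $\ln C+O(1)$, relative to the best evacuation with immediate departure in which waiting is allowed.

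**Index Terms**—Dynamic network flow, Smooth evacuation, Detour, Confluent flow

## I. INTRODUCTION

When a city is evacuated after an earthquake, residents can hardly be expected to stay at home while the street is empty, and a crowd that stops at a crossing is itself a danger. The usual model of evacuation, the dynamic network flow of Ford and Fulkerson [7], permits both. In that model an optimal evacuation can be computed in polynomial time [8]. Waiting at intermediate vertices can even be avoided at no cost [5], but only by holding people at their sources.

Kamiyama, Katoh and Takizawa [10] therefore defined a *smooth evacuation*, which forbids both kinds of waiting. They characterized its existence for fixed transit times with uniform path-lengths. For networks without a smooth evacuation, they proposed increasing transit times by detours. They remarked that sufficiently long detours always work, and asked how to minimize the total increase.

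That remark needs a hypothesis, as we shall see. Moreover, the total increase does not tell a planner when the last person is safe. This leads to our question: *when can detours make an evacuation smooth, and how long does the evacuation then take?* The difficulty is that a detour is fixed. It delays everyone who uses the arc by the same amount, whereas waiting can be adjusted for each person.

Let $B$ be the total supply, $L$ the length of a longest path, and $C$ the total capacity entering the sink. For integral data we prove the following.

- i. Detours suffice if and only if the initial departure rate of every vertex is at most its *burst capacity*, which is computable in $O(m\log m)$ time. Cycles are allowed (Theorem 1).
- ii. In an acyclic network for which detours suffice, a smooth evacuation can finish in $(L+B)\,2^{O(\sqrt{\log B\log\log B})}$ steps (Theorem 3). Some networks need $B/2$ steps although an ordinary evacuation takes two.
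- iii. In an acyclic unit-capacity network, $L+(1+\ln C)E$ steps suffice, where $E$ is the optimal time when departure is immediate but waiting is allowed (Theorem 4). In a tree for which detours suffice, the slowdown over ordinary evacuation is at most $37(1+\log_2 C)$ (Theorem 5). A slowdown larger than $\ln C$ can be necessary in both classes.

To our knowledge, neither a criterion nor a time bound of this kind was known. Related work on flows without waiting keeps the transit times fixed. Bläsius, Feilhauer and Westenfelder [2] show that maximizing such a flow is weakly NP-hard when one capacity changes once. Fluschnik, Pucic and Renken [6] study a different notion of smoothness, for prescribed routes with deadlines. Fixed delays do replace storage in optical multiplexers [3], but there the designer also chooses the network.

We use several known ideas. Our routing rule is a capacitated form of the path numbering of Ball and Larus [1], and burst capacities are computed in the manner of Knuth's generalization of Dijkstra's algorithm [11]. The detours use golden-ratio spacing, as in [9], and van der Corput's digit reversal [13]. Theorem 4 relies on the confluent flow theorem of Chen et al. [4].

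Section II gives the definitions. Section III characterizes the networks for which detours suffice. Section IV treats acyclic networks, and Section V treats unit capacities and trees. Section VI concludes the paper.

## II. PRELIMINARIES

We write $\mathbb Z_+$ for the nonnegative integers and $\log$ for the logarithm to base two.

### A. Dynamic network

A dynamic network $\mathcal N=(D=(V,A),c,\tau,b,s)$ has positive integral capacities $c(e)$, transit times $\tau(e)\in\mathbb Z_+$, supplies $b(v)\in\mathbb Z_+$, and a sink $s$ without supply or leaving arcs. Parallel arcs are allowed. Let $n=|V|$ and $m=|A|$, and let $\delta^+(v)$ and $\delta^-(v)$ be the sets of arcs leaving and entering $v$.

A vertex with positive supply is a *source*. We assume that every vertex can reach $s$ and can be reached from a source. Put

$$B=\sum_{v}b(v),\qquad C=\sum_{e\in\delta^-(s)}c(e),\qquad c(v)=\sum_{e\in\delta^+(v)}c(e).$$

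If $D$ is acyclic, $l_v$ denotes the largest total transit time of a path from $v$ to $s$, and $L=\max_v l_v$. The network has *uniform path-lengths* if, for each $v$, all paths from $v$ to $s$ have the same length. It is a *tree* if it is acyclic and every $v\ne s$ has exactly one leaving arc.

### B. Smooth evacuation

A dynamic flow assigns a real number $f(e,\theta)\in[0,c(e)]$ to each arc $e$ and step $\theta\in\mathbb Z_+$. We put $f(e,\theta)=0$ for $\theta<0$, and

$$\partial f(v,\theta)=\sum_{e\in\delta^+(v)}f(e,\theta)-\sum_{e\in\delta^-(v)}f(e,\theta-\tau(e)).$$

The flow is an *evacuation* if $\sum_{\theta\le\Theta}\partial f(v,\theta)\le b(v)$ for all $v\neq s$ and $\Theta$, and $B$ units have reached $s$ by some step. Its *duration* is the number of steps $0,1,\dots$ up to and including the first such step.

Following the verbal definition in [10], the number of people who must leave $v\ne s$ at step $\theta$ is

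$$g(v,\theta)=\min\{c(v),\ \max\{0,\ b(v)-\theta c(v)\}\}.$$

Thus $v$ emits for $p(v)=\lceil b(v)/c(v)\rceil$ steps, at rate at most $d(v)=\min\{b(v),c(v)\}$. For every source,

$$p(v)d(v)<2b(v).\tag{1}$$

**Smooth evacuation:** For all $v\ne s$ and $\theta$, we have $\partial f(v,\theta)=g(v,\theta)$.

**Prompt evacuation:** For all $v\ne s$ and $\Theta$,

$$\sum_{e\in\delta^+(v)}f(e,\Theta)\ge g(v,\Theta),\qquad \sum_{\theta\le\Theta}\partial f(v,\theta)\le\sum_{\theta\le\Theta}g(v,\theta).$$

In a prompt evacuation people depart immediately, but they may wait later.

### C. Detours

An *augmentation* is an integral function $\tau'\ge\tau$. We call $\mathcal N$ *smoothable* if it has a smooth evacuation under some augmentation. Let $S$ be the minimum duration over all augmentations and all their smooth evacuations. Let $E$ and $\mathrm{OPT}$ be the minimum durations of a prompt and of an arbitrary evacuation under $\tau$.

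A detour can be imitated by waiting at the head of the arc, so $\mathrm{OPT}\le E\le S$. We call $S/\mathrm{OPT}$ the *price of smoothness*. Note that $B\le C\cdot\mathrm{OPT}$, and that $L<\mathrm{OPT}$ in an acyclic network with uniform path-lengths.

## III. SMOOTHABLE NETWORKS

In this section we determine when detours suffice. We begin with an example.

Let $v$ have supply $2p$, and let a unit arc lead from $w$ to $s$. If $v$ is joined to $w$ by one arc of capacity two, then two people reach $w$ together, and no augmentation helps. Suppose instead that $v$ is joined to $w$ by two unit arcs of equal length. Then lengthening one of them by $p$ gives a smooth evacuation. Hence smoothability can fail, and it is not determined by cut capacities.

### A. Burst capacity

Call a nonnegative function $\Phi$ on $V$ *admissible* if $\Phi(s)=\infty$ and

$$\Phi(v)\le\sum_{e=vw\in\delta^+(v)}\min\{c(e),\Phi(w)\}\qquad(v\ne s).\tag{2}$$

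**Lemma 1** There is a pointwise largest admissible function $F$. On $V-s$ it takes positive integral values and satisfies (2) with equality. It can be computed with $O(m\log m)$ arithmetic operations.

*Proof:* Give each arc $e$ the key $c(e)$. Repeatedly take an unfixed arc $e$ of smallest key, and fix $y(e)$ to be that key. When the last arc leaving a vertex $v$ is fixed, set $F(v)=\sum_{e\in\delta^+(v)}y(e)$. Then replace the key of every unfixed arc $e$ entering $v$ by $\min\{c(e),F(v)\}$. A heap gives the stated running time.

Since $F(v)$ is at least the key just fixed, keys are fixed in nondecreasing order. So an arc $e$ entering $v$ that was fixed before $F(v)$ was set has $y(e)=c(e)\le F(v)$. With $F(s)=\infty$, we obtain $y(e)=\min\{c(e),F(w)\}$ for every arc $e=vw$. Thus $F$ satisfies (2) with equality.

Let $\Phi$ be admissible. We show by induction that the key of each arc $e=vw$ is always at least $\min\{c(e),\Phi(w)\}$. If this holds when $F(v)$ is set, then $F(v)\ge\Phi(v)$ by (2), so the new keys satisfy it too. Hence $F\ge\Phi$. ■

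We call $F(v)$ the *burst capacity* of $v$, and keep the notation $y(e)=\min\{c(e),F(w)\}$ for $e=vw$.

### B. Routing by tickets

Suppose that $d(v)\le F(v)$ for all $v\ne s$. Order the arcs leaving each vertex so that the *first arcs* form a spanning tree directed to $s$. The *offset* $o(e)$ is the sum of $y$ over the arcs that precede $e$ at its tail. The intervals $[o(e),o(e)+y(e))$ for $e\in\delta^+(v)$ partition $[0,F(v))$.

A *person* is an integer triple $(v,\theta,j)$ with $0\le j<g(v,\theta)$. This person starts from $v$ at step $\theta$ with *ticket* $j$ and obeys the following rule.

> A person who is at $u\ne s$ with ticket $j'$ immediately takes the arc $e\in\delta^+(u)$ with $o(e)\le j'<o(e)+y(e)$. The ticket becomes $j'-o(e)$.

The new ticket is smaller than $y(e)$, and hence smaller than the burst capacity of the head of $e$. So the rule can be applied again.

A first arc keeps the ticket, and any other arc decreases it. Hence a person never repeats a pair (vertex, ticket), and reaches $s$ after at most $nB$ arcs. The walk depends only on $v$ and $j$.

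Two persons *collide* if they are at the same vertex $u\neq s$, at the same step, with the same ticket. If there is no collision, each arc $e$ is entered at most $y(e)\le c(e)$ times per step. The persons then form a smooth evacuation.

### C. Characterization

**Theorem 1** A dynamic network is smoothable if and only if $d(v)\le F(v)$ for every $v\ne s$. This can be tested with $O(m\log m)$ arithmetic operations. If it holds, a suitable augmentation can be computed in polynomial time.

*Proof:* Let $f$ be a smooth evacuation under some augmentation. Put $\Phi(v)=\sup_\theta\sum_{e\in\delta^+(v)}f(e,\theta)$ for $v\ne s$, and $\Phi(s)=\infty$. All flow that enters a vertex $w\ne s$ leaves it in the same step. So $f(e,\theta)\le\min\{c(e),\Phi(w)\}$ for $e=vw$, and $\Phi$ is admissible. Therefore $F(v)\ge\Phi(v)\ge g(v,0)=d(v)$.

Conversely, suppose that the condition holds, and route by tickets. Choose a bijection $\pi:V\to\{0,\dots,n-1\}$ that decreases along first arcs. Put $M=B+nB\max_e\tau(e)$ and

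$$\tau'(e)=\tau(e)+M\bigl(\pi(u)-\pi(w)+n\,o(e)\bigr)\qquad(e=uw).$$

This is an augmentation, because $o(e)\ge1$ unless $e$ is a first arc.

Suppose that $(v,\theta,j)$ is at $w$ with ticket $j'$ at step $t$. Let $z$ be the length under $\tau$ of the walk so far. Then

$$t=\theta+z+M\bigl(\pi(v)-\pi(w)+n(j-j')\bigr),\qquad 0\le\theta+z<M .$$

Hence $t$, $w$ and $j'$ determine $\pi(v)+nj$, and so they determine $v$ and $j$. The walk of $(v,j)$ passes $(w,j')$ only once, so $z$ and $\theta$ are determined too. Thus there is no collision. ■

In contrast, minimizing the total augmentation, as asked in [10], is strongly NP-hard already on trees. Given jobs with release dates $r_j$ and lengths $p_j$, join a source of supply $p_j$ to a vertex $w$ by a unit arc of transit time $r_j$. Join $w$ to $s$ by a unit arc. Increases $x_j$ give a smooth evacuation exactly when the intervals $[r_j+x_j,r_j+x_j+p_j)$ are disjoint. So minimizing $\sum_j x_j$ is the strongly NP-hard scheduling problem $1|r_j|\sum C_j$ [12].

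## IV. EVACUATION TIME IN ACYCLIC NETWORKS

The detours of Theorem 1 are very long. In this section we shorten them for a smoothable acyclic network $\mathcal N$. One arc may serve both a short burst of high rate and a long stream of low rate. The former needs many distinct delays, and the latter needs a few widely separated ones. We must meet all such needs with one number per arc.

### A. Stamps

Order the arcs leaving each vertex by nonincreasing $y$. Since $D$ is acyclic, the first arcs form a tree directed to $s$.

**Lemma 2** A person from $v$ uses at most $\log d(v)$ arcs of positive offset. These offsets sum to less than $d(v)$.

*Proof:* If $o(e)>0$, then $o(e)\ge y(e)$ by the ordering. So if the ticket changes from $j$ to $j'$ on $e$, then $j'+1\le y(e)\le o(e)$. Hence $j+1=j'+1+o(e)\ge2(j'+1)$. The initial ticket is less than $d(v)$ and bounds the sum of the offsets. ■

List the vertices as $v_1=s,v_2,\dots,v_n$, by nondecreasing $l_v$ and with the head of every arc before its tail. We shall choose $\varphi:\mathbb Z_+\to\mathbb Z_+$ with $\varphi(0)=0$, and $\Pi:V\to\mathbb Z_+$ with $\Pi(s)=0$ and

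$$\Pi(v_{k+1})-\Pi(v_k)\ge l_{v_{k+1}}-l_{v_k}\qquad(1\le k<n).\tag{3}$$

For $e=uw$ put

$$\tau'(e)=\Pi(u)-\Pi(w)+\varphi(o(e)).$$

This is an augmentation, by (3) and $l_u-l_w\ge\tau(e)$.

Suppose that $(v,\theta,j)$ has so far used the positive offsets $o_1,\dots,o_h$. Its current *stamp* is

$$\kappa=\theta+\Pi(v)+\varphi(o_1)+\dots+\varphi(o_h).$$

**Lemma 3** Suppose that every stamp that occurs determines $v$, $\theta$ and $o_1+\dots+o_h$, and is smaller than $U$. Then $S\le U$.

*Proof:* A person with stamp $\kappa$ at $w$ is there at step $\kappa-\Pi(w)$. So colliding persons would have equal stamps. They would then agree in $v$, in $\theta$, and in the initial ticket, which is the current ticket plus $o_1+\dots+o_h$. Hence there is no collision. Each person reaches $s$ at the step equal to its final stamp. ■

### B. Golden-ratio detours

The first construction is efficient when the sources have comparable supplies. Let $b_{\max}=\max_v b(v)$.

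**Theorem 2** For every smoothable acyclic network,

$$S\le L+B+16\,b_{\max}\sum_{v:\,b(v)>0}\log d(v).$$

*Proof:* Let $T$ be the least Fibonacci number with $T\ge8b_{\max}$, so that $T\le16b_{\max}$. Let $\alpha$ be the preceding Fibonacci number, and $\rho=\alpha/T$. We first show that, for all integers $z$ and $0<x\le T/2$,

$$|\alpha x-zT|\ge T/(4x).\tag{4}$$

We may take $z$ nearest to $\rho x$, so that $0\le z\le x$. Let $P(t)=t^2+t-1$. Cassini's identity gives $|P(\rho)|=1/T^2$. Since $P$ has no rational root, $|P(z/x)|\ge1/x^2$. Therefore

$$\frac{3}{4x^2}\le|P(z/x)-P(\rho)|\le3\,|z/x-\rho|,$$

which is (4).

Let $\varphi(o)=\alpha o\bmod T$. Put $W(v)=p(v)+T\lfloor\log d(v)\rfloor$ for sources, and $W(v)=0$ otherwise. Define

$$\Pi(v_k)=l_{v_k}+\sum_{k'<k}W(v_{k'}).$$

Then (3) holds. By Lemma 2, the stamps of persons from $v$ lie in $[\Pi(v),\Pi(v)+W(v))$. These intervals are disjoint, so a stamp determines $v$.

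Consider two equal stamps from $v$, with departure steps $\theta,\theta'$ and offset sums $x,x'$. Then $\theta-\theta'\equiv\alpha(x'-x)\pmod T$, and $|x-x'|<d(v)\le T/8$. If $x\ne x'$, then (4) and (1) give

$$|\theta-\theta'|\ge\frac{T}{4d(v)}\ge\frac{2b(v)}{d(v)}>p(v),$$

which is impossible. So $x=x'$, and $\theta=\theta'$ because $p(v)<T$. Apply Lemma 3 with $U=L+\sum_vW(v)$, and use $\sum_v p(v)\le B$. ■

If all positive supplies lie within a constant factor of each other, this gives $S\le L+O(B\log(2\max_v d(v)))$.

### C. Digit-reversal detours

For unequal supplies, Theorem 2 may be quadratic in $B$, because each source receives a long interval of its own. The second construction interleaves the sources. The low digits of a stamp hold the departure step, the high digits hold the offsets, and the middle digits identify the source.

**Theorem 3** For every smoothable acyclic network with $B\ge4$,

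$$S\le(L+B)\,2^{O(\sqrt{\log B\log\log B})}.$$

An augmentation attaining this bound can be computed in polynomial time.

*Proof:* If $L\ge B^2$, Theorem 2 gives $S\le L+B+16B^2\le18L$. So assume that $Q=L+B\le2B^2$. Let

$$K=2^{\lceil\sqrt{\log B\log\log B}\,\rceil},\qquad r=\lfloor\log B\rfloor,\qquad G=(r+1)K.$$

Let $H$ be the least integer with $K^H>4K^2Q$, and let $M=HG$. Digit positions are numbered from zero.

For $x=\sum_t x_tK^t$ written in base $K$, put $\langle x\rangle=\sum_t x_tM^t$. This map from $\mathbb Z_+$ to $\mathbb Z_+$ is strictly increasing. Hence

$$\langle x'\rangle-\langle x\rangle\ge x'-x\qquad(x'\ge x).\tag{5}$$

*Step 1: intervals.* For a source $v$, let $a=a(v)\ge0$ and $i=i(v)\ge1$ be the least integers with $p(v)\le K^a$ and $d(v)\le K^i$. Put $z(v)=K^{a+i}$. By (1), $z(v)\le K^2p(v)d(v)<2K^2b(v)$, so $a+i<H$. For other vertices put $z(v)=0$.

Let $X(s)=0$. Let $X(v_{k+1})$ be the least integer that is at least

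$$X(v_k)+z(v_k)+l_{v_{k+1}}-l_{v_k}$$

and, if $v_{k+1}$ is a source, is a multiple of $z(v_{k+1})$. Distinct sources receive distinct values of $X$. Moreover,

$$X(v)+z(v)\le L+2\sum_uz(u)\le4K^2Q<K^H .$$

*Step 2: the function $\Pi$.* If $v$ is not a source, put $\Pi(v)=\langle X(v)\rangle$.

For a source $v$, let $\ell=H-a-i\ge1$. For $a+i\le t<H$, let $\xi_t$ be digit $t$ of $X(v)$ in base $K$. Extend these $\ell$ digits periodically downwards, by setting $\xi_t=\xi_{t+\ell}$ for $t=a+i-1,\dots,a$. Define

$$\Pi(v)=iG\,M^a+\sum_{t=a}^{H-1}\xi_tM^t .$$

The first term serves as a marker.

Since $\xi_a+iG<M$ and $i\ge1$, the numbers $\Pi(v)$ and $\langle X(v)\rangle$ agree in base $M$ at all positions from $a+i$ upwards. The lower digits of $\langle X(v)\rangle$ vanish. Also, $\langle X(v)+z(v)\rangle$ is a larger multiple of $M^{a+i}$ than $\langle X(v)\rangle$. Hence, for every vertex,

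$$\langle X(v)\rangle\le\Pi(v)\le\langle X(v)+z(v)\rangle .$$

Together with (5) and the definition of $X$, this proves (3).

*Step 3: the function $\varphi$.* For $x=\sum_{t<H}x_tK^t$, put

$$\varphi(x)=\sum_{t<H}x_tM^{H-1-t}.$$

Offsets of size $K^H$ or more are never used, and we give them the value zero.

*Step 4: decoding.* Consider a stamp $\kappa$ of $(v,\theta,j)$. By Lemma 2 it involves at most $r$ offsets, each smaller than $K^i$. Their images under $\varphi$ occupy only the positions from $H-i=a+\ell$ to $H-1$. Also $\theta<K^a\le M^a$. So the digits of $\kappa$ in base $M$ are as follows.

| Position $t$ | Digit of $\kappa$ |
|---|---|
| $t<a$ | digit $t$ of $\theta$ |
| $t=a$ | $\xi_a+iG$ |
| $a<t<a+\ell$ | $\xi_t$ |
| $a+\ell\le t<H$ | $\xi_t$ plus the sum of the base-$K$ digits of the offsets at position $H-1-t$ |

The entries in the last row are at most $(r+1)(K-1)<G$. So no carry occurs, and $\kappa<M^H$.

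The highest position with a digit at least $G$ is $a$. This digit gives $i$ and $\xi_a$, and hence $\ell$. We then read $\xi_a,\dots,\xi_{a+\ell-1}$. By periodicity these give every $\xi_t$, hence $X(v)$, and hence $v$.

Next, $\theta=\kappa\bmod M^a$. Finally, subtracting the $\xi_t$ from the top $i$ digits leaves the column sums of the offsets in base $K$. These give the sum of the offsets.

Lemma 3 now yields

$$S\le M^H=K^H\bigl(H(r+1)\bigr)^H\le4K^3Q\,\bigl(H(r+1)\bigr)^H.$$

As $Q\le2B^2$, we have $H=O(\sqrt{\log B/\log\log B})$ and $\log(H(r+1))=O(\log\log B)$. The bound follows. Both constructions use polynomially many operations on numbers of polynomial length. ■

**Corollary 1** A smoothable acyclic network with uniform path-lengths and $B\ge4$ has price of smoothness at most $C\cdot2^{O(\sqrt{\log B\log\log B})}$.

*Proof:* We have $L+B\le(C+1)\,\mathrm{OPT}$. ■

### D. Worst case instances

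We first show that Theorem 3 and Corollary 1 are tight up to their subpolynomial factor. Take sources $x_1,\dots,x_k$ of supply $2p$. Join $x_i$ to a vertex $u_i$ by an arc of capacity two. Add unit arcs $u_is$ and $u_iw$ for each $i$, and a unit arc $ws$. All transit times are zero.

This network is smoothable by Theorem 1, and has $C=k+1$ and $B=2kp$. Using only the exits $u_is$ gives $\mathrm{OPT}\le E\le2p$.

Under any augmentation, two units reach $u_i$ in each of $p$ steps. In a smooth evacuation, one of the two must continue to $w$. So $kp$ units use $ws$, and

$$S\ge B/2,\qquad S/\mathrm{OPT}\ge S/E\ge(C-1)/2 .$$

For $p=1$, an ordinary evacuation takes at most two steps.

Acyclicity cannot be dropped from Theorem 3. Let $w$ have supply $B$. Take arcs $wu$ and $uw$ of capacity $B$, with transit times $B$ and $0$, and a unit arc $us$ with transit time $0$. Then $F(w)=B$, so the network is smoothable, and its longest simple path has length $B$. However, the crowd circulates as one group and loses at most one unit per round. Hence $S>B^2$.

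## V. NETWORKS WITH LOGARITHMIC PRICE

The linear lower bound above uses both unequal capacities and branching. In this section we show that removing either feature reduces the loss to a logarithm. For unit capacities the comparison is with $E$.

### A. Unit capacities

We use the following theorem of Chen et al. [4]. Consider a directed graph with $k$ sinks and nonnegative demands on its nodes. The *load* of a node is its demand plus its inflow. Suppose that the demands can be routed to the sinks with all loads at most $U$. Then they can be routed so that each non-sink node forwards its whole load along a single arc, with all loads at most $(1+\ln k)U$.

**Theorem 4** Every acyclic network with unit capacities is smoothable, and

$$S\le L+(1+\ln C)E .$$

If it also has uniform path-lengths, then $S\le(2+\ln C)E$.

*Proof:* Sum an optimal prompt evacuation over its $E$ steps. This gives a static flow $x$ with $x(e)\le E$ and net outflow $b(v)$ at each $v\ne s$.

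By promptness, all arcs leaving $v$ are saturated in the first $\lfloor b(v)/c(v)\rfloor$ steps. At least the remaining supply of $v$ leaves in the next step. So there are numbers $q(e)\le x(e)$ with

$$\lfloor b(v)/c(v)\rfloor\le q(e)\le p(v)\quad(e\in\delta^+(v)),\qquad\sum_{e\in\delta^+(v)}q(e)=b(v).$$

These conditions on $x$ and $q$ form a network flow problem. To see this, subdivide each arc $e$, and feed its midpoint with $q(e)$ from a copy of its tail that holds the supply. We may therefore take $x$ and $q$ integral. Sending one person into $e$ at each step $\theta<q(e)$ then realizes the departures $g$.

Form the line digraph. Its nodes are the arcs of $D$, and $e$ is joined to every arc leaving the head of $e$. Give $e$ the demand $q(e)$, and let the $C$ arcs entering $s$ be the sinks. At every $v\ne s$,

$$\sum_{e\in\delta^-(v)}x(e)=\sum_{e\in\delta^+(v)}\bigl(x(e)-q(e)\bigr).$$

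So the demands can be routed with loads $x(e)\le E$.

By the cited theorem, each arc $e$ not entering $s$ has a successor $e^+$ such that $A$ splits into $C$ trees, each of total demand at most $(1+\ln C)E$. Arcs without load receive arbitrary successors. People follow the successors.

Fix one of these trees. Let $\ell(e)$ be the length of the path $e,e^+,\dots$ to $s$. List the arcs of the tree by nondecreasing $\ell$, with $e^+$ before $e$. Let $\Pi(e)$ be $\ell(e)$ plus the sum of $q$ over the earlier arcs. Put $\tau'(e)=\Pi(e)-\Pi(e^+)$, where $\Pi(e^+)=0$ if $e$ enters $s$. Then $\tau'(e)\ge\tau(e)$.

A person who starts into $e$ at step $\theta$ enters each arc $e'$ of its path at step $\theta+\Pi(e)-\Pi(e')$. The intervals $[\Pi(e),\Pi(e)+q(e))$ are disjoint. So no two people enter an arc at the same step.

The person reaches $s$ at step $\theta+\Pi(e)$, and $\Pi(e)+q(e)\le L+(1+\ln C)E$. This proves the first claim. The second follows from $L<E$. ■

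### B. Trees

In a tree, $F(v)$ is the smallest capacity on the path from $v$ to $s$.

**Theorem 5** Every smoothable tree satisfies $S\le37(1+\log C)\,\mathrm{OPT}$.

*Proof:* Let $T=\mathrm{OPT}$. For $u\ne s$, the subtree $D_u$ rooted at $u$ has supply at most $F(u)T$. The function $F$ does not decrease towards $s$, and $F(u)\le C$.

We choose delays $h(v)$ that do not increase towards $s$, with $h(s)=0$, and put $\tau'(vw)=\tau(vw)+h(v)-h(w)$. Call $v$ *active* at $t$ if $0\le t-l_v-h(v)<p(v)$. The people who leave $u$ at step $t-l_u-h(u)$ come from vertices of $D_u$ that are active at $t$. So it suffices to ensure that

$$\sum\{d(v):v\in D_u,\ v\text{ is active at }t\}\le F(u)\qquad\text{for all }u\ne s\text{ and }t.\tag{6}$$

A vertex has *level* $k$ if $2^k\le F(v)<2^{k+1}$. For each level $k$ we proceed as follows.

A *block* is a maximal subtree whose root $u$ has $F(u)<2^{k+3}$. Its supply is less than $2^{k+3}T$, and every vertex of level $k$ lies in a block. List the blocks in depth-first order. Cut the list into *lanes*, closing a lane as soon as its supply reaches $2^{k+2}T$. Each lane has supply less than $12\cdot2^kT$.

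In each lane, list the vertices of level $k$ by nondecreasing $l_v$, parents first. Cut this list greedily into maximal *groups*, each of which is a single vertex or has supply at most $2^k$. Two consecutive groups together have supply above $2^k$, so there are at most $24T$ groups.

The *length* of a group is its largest $p(v)$. Since $c(v)\ge2^k$, this is at most one plus the supply of the group divided by $2^k$. So the lengths in a lane sum to at most $36T$.

Let $h(v)$ be $37T(\lfloor\log C\rfloor-k)$ plus the total length of the earlier groups in the lane of $v$. A parent other than $s$ either has a higher level or occurs earlier in the same lane. Hence $h$ does not increase towards $s$.

Since $L<T$, different levels are never active together. Because the lists are sorted by $l_v$, neither are different groups of one lane. By Theorem 1, $d(v)\le F(v)$. So at a time when level $k$ is active, one lane contributes at most $\min\{F(u),2^{k+1}\}$ to (6).

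If $F(u)<2^{k+3}$, then $D_u$ lies in one block, and (6) holds. Otherwise, the blocks meeting $D_u$ are contained in it and are consecutive. They meet at most

$$2+F(u)/2^{k+2}\le F(u)/2^{k+1}$$

lanes, and (6) holds again.

People from $v$ reach $s$ exactly at the steps at which $v$ is active. All these steps are less than $37T(1+\lfloor\log C\rfloor)$. ■

### C. Worst case instance

**Theorem 6** For every $C\ge1$ there is a smoothable tree, and also an acyclic unit-capacity network with uniform path-lengths, with total capacity $C$ entering the sink, $E=\mathrm{OPT}$, and

$$S\ge\Bigl(1+\frac12+\dots+\frac1C\Bigr)\mathrm{OPT}.$$

*Proof:* Take vertices $u_1,\dots,u_C$, each of supply $P=C!$, and let $u_{C+1}=s$. Join $u_i$ to $u_{i+1}$ either by one arc of capacity $i$ or by $i$ unit arcs. All transit times are zero.

Here $F(u_i)=i=d(u_i)$, so the network is smoothable. Saturating all arcs for $P$ steps is a prompt evacuation. Since $\mathrm{OPT}\ge B/C=P$, we have $E=\mathrm{OPT}=P$.

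Consider a smooth evacuation under any augmentation. For $2\le i\le C$, the supply of $u_i$ fills its leaving arcs during the first $P/i$ steps. So no flow may enter $u_i$ during these steps. Every arc entering $u_i$ carries flow at step $0$, and therefore has transit time at least $P/i$.

The last unit leaves $u_1$ at step $P-1$. It reaches $s$ no earlier than step $P-1+\sum_{i=2}^CP/i$. ■

Thus Theorem 5 is tight up to a constant factor. For acyclic unit-capacity networks with uniform path-lengths, the worst value of $S/E$ lies between $\ln C$ and $\ln C+2$.

## VI. CONCLUSION AND FUTURE WORK

We showed that burst capacities decide whether detours can make an evacuation smooth. For smoothable acyclic networks, the worst-case duration is $L+B$ up to a factor $B^{o(1)}$. The loss is logarithmic in the exit capacity for smoothable trees and, relative to prompt evacuation, for acyclic unit-capacity networks with uniform path-lengths.

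One gap remains. We do not know whether the factor $2^{O(\sqrt{\log B\log\log B})}$ in Theorem 3 can be replaced by a constant. In particular, it is open whether the price of smoothness is bounded for smoothable acyclic networks with uniform path-lengths and a single exit of capacity one.
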